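# Data-Driven Leader-following Consensus against Exponentially Growing Actuation Attacks: Sharp Thresholds for the Compact-Form Data Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast an actuation attack may grow before no data-driven protocol can compensate it. The followers are scalar, have unconstrained inputs, and obey the compact-form data model with a gain that varies arbitrarily in $[a,b]\subset(0,\infty)$. The leader has bounded increments and reaches every follower, and Denial of Service has a duty ratio below one. The attack increments obey a linear recursion of any order with bounded forcing and Mahler measure $M$. First, a double-layer protocol that knows the recursion is shown to keep the consensus error ultimately bounded whenever $M<2b/(b-a)$. This constant is best possible in every order. Second, a protocol that does not know the recursion succeeds whenever $M^2<2b/(b-a)$. Neither protocol uses $a$, $b$ or the forcing bound. Finally, impossibility results show that a deterministic protocol valid for all gain intervals exists exactly when $M\le2$ if the recursion is known. If only an upper bound on $M$ is known, the largest tolerable bound is $\sqrt2$.

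## I. Introduction

Multi-agent systems (MASs) coordinate over networks, so both their links and their actuators are exposed to attack. Denial of Service (DoS) attacks interrupt communication, while actuation attacks (AAs) add false signals to the control inputs. Defense is harder when the agents have no identified model, because a change of output may come from the plant or from the attacker.

Model free adaptive control describes such agents by compact form dynamic linearization (CFDL) [2]. Each output increment equals the input increment times an unknown gain, the pseudo-partial derivative (PPD). Gong et al. [1] combine this model with a twin layer (TL) against DoS and a compensator on the cyber-physical layer (CPL). Their AAs may be unbounded but must have bounded increments, so they grow at most linearly. The later data-driven design [3] treats DoS together with bounded false measurements. For known linear agents in continuous time, [4] admits attacks under any exponential envelope. In discrete time a growing envelope is not enough, since the attack acts for a full step before it is seen. It has to be predicted. We therefore ask: *which growing attacks can be predicted and cancelled through an unknown PPD?*

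Related limits are known in networked control. Let $M$ be the product of the moduli of the unstable poles, and let $\theta=a/b$. Quadratic stabilization through a gain in $[a,b]$ is limited by the sector bound $M<(1+\theta)/(1-\theta)$ [5], [6], which tends to $1$ as the gain becomes unknown. Nonlinear control can beat linear control for a scalar plant with random multiplicative observation noise [7]. For a first-order system, a binary sensor with an adjustable threshold keeps the uncertainty bounded exactly when $M<2$ [8]. Data-rate theorems cover every order [9], and parameter uncertainty is known to raise the required rate [10]. In those theorems the designer chooses an encoder. A follower has no encoder: it sees only its own prediction error, multiplied by an adversarial gain.

For the CFDL model and attacks generated by linear recursions with bounded forcing, the contributions are as follows.

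1. A known recursion of any order can be compensated whenever $M<2/(1-\theta)$. This exceeds the sector bound by exactly one. The condition is also necessary if only one root lies outside the unit circle.
2. A single protocol, which knows neither the recursion nor its order, succeeds whenever $M^2<2/(1-\theta)$.
3. Impossibility results for all deterministic causal protocols match these conditions as $\theta\to0$. When every PPD interval must be handled, the exact thresholds are $2$ and $\sqrt2$, and both are attained.

*Notations:* $\Delta x(k)=x(k)-x(k-1)$. For a real monic polynomial $p(z)=z^n+p_1z^{n-1}+\dots+p_n$ with $n\ge1$ and roots $\lambda_j$, write
$$(p*d)(k)=d(k)+\sum_{j=1}^np_jd(k-j),\qquad M(p)=\prod_{j=1}^n\max(1,|\lambda_j|).$$
The number $M(p)$ is the Mahler measure, and $\|p\|_1$ is the sum of the moduli of the coefficients. The length of an interval $I$ is $|I|$.

## II. Preliminaries and System Setup

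### A. Graph Theory

A fixed directed graph connects a leader $0$ and followers $1,\dots,N$.

**Assumption 1.** Every follower is reachable from the leader, and the leader output satisfies $|\Delta y_0(k)|\le\Omega$.

Fix a spanning tree rooted at the leader, and let $\pi(i)$ be the parent of follower $i$.

### B. CFDL Data Models

**Assumption 2.** For some $0<a<b$ and all $k\ge0$, the scalar output $y_i$ and the applied input $\bar u_i$ satisfy
$$\Delta y_i(k+1)=\phi_i(k)\Delta\bar u_i(k),\qquad a\le\phi_i(k)\le b. \tag{1}$$

**Remark 1.** Model (1) is the basis of the design in [1]. Here every PPD sequence in $[a,b]$ is admissible, so the positive results hold for any nonlinear plant that satisfies (1). Remark 4 discusses the scope of the negative results. □

## III. Problem Formulation

### A. Attack Descriptions

*1) DoS Attacks:* At a jammed instant, no message passes between agents.

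**Assumption 3.** There are $\kappa_0\ge0$ and $\beta\in[0,1)$ such that any $n$ consecutive instants contain at most $\kappa_0+\beta n$ jammed ones.

*2) Unbounded Actuation Attacks:* The applied input is $\bar u_i=u_i+\chi_i$, where $u_i$ is the unconstrained command. Put $d_i=\Delta\chi_i$.

**Assumption 4.** For a monic polynomial $p$, called the generator, and some $\bar d>0$, every $d_i$ belongs to
$$\mathcal A(p,\bar d)=\{d:\ d(k)=0\text{ for }k\le0,\ \ |(p*d)(k)|\le\bar d\text{ for all }k\}.$$

**Remark 2.** The attacks of [1] correspond to $p=z$. The generator $(z-1)^n$ gives attacks with bounded $(n+1)$th difference. Roots outside the unit circle allow exponential growth. □

### B. Problem Formulation

Let $e_i=y_0-y_i$. All protocols are deterministic and causal.

**Problem LFCGA** (Leader-following consensus against growing attacks). Given $(p,\bar d,a,b)$, find a protocol and a constant $B$ such that
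$$\limsup_{k\to\infty}|e_i(k)|\le B,\qquad i=1,\dots,N,$$
for all initial outputs and all signals allowed by Assumptions 1–4.

As in [1], the ultimate bound is uniform, and no uniform settling time is required.

## IV. Main Results

We use the double-layer architecture of [1]. The TL delivers the leader output, and the CPL predicts and cancels the AA.

### A. Design of the TL against DoS Attacks

Let $\tilde y_0=y_0$ and $\tilde y_i(0)=0$ for $i\ge1$. Set $\tilde y_i(k+1)=\tilde y_i(k)$ at jammed instants and $\tilde y_i(k+1)=\tilde y_{\pi(i)}(k)$ otherwise.

Any $n_0=\lceil(N+\kappa_0)/(1-\beta)\rceil$ consecutive instants contain at least $N$ unjammed ones. For $k\ge n_0$, the value $\tilde y_i(k)$ is therefore a leader output at most $n_0$ steps old, and
$$|y_0(k)-\tilde y_i(k)|\le B_t:=n_0\Omega. \tag{2}$$

### B. Attack Prediction through an Unknown PPD

We drop the index $i$. Suppose that a follower applies $\Delta u(k)=-h$ and observes $\Delta y(k+1)$. By (1), it learns exactly that $d(k)$ lies in
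$$h+[\theta t,t]\quad\text{or}\quad h-[\theta t,t],\qquad t=|\Delta y(k+1)|/a,$$
according to the sign of the observation. Intervals of this form, with $t\ge0$, are called *cells about $h$*. In this subsection $\theta\in[0,1)$ and $\alpha=(1-\theta)/2$.

Let $P$ be monic of degree $m$. Put $x_k(d)=(d(k),\dots,d(k-m+1))^\top$ and $c=(1,0,\dots,0)^\top$. With the companion matrix $A$ of $P$,
$$x_{k+1}(d)=Ax_k(d)+(P*d)(k+1)\,c. \tag{3}$$

The first lemma places all the expansion of $A$ in the observed direction. It is a variant of the minimum-energy Riccati construction used in [5].

**Lemma 1.** Let $\mu>M(P)$. There exist $\eta>1$, an inner product on $\mathbb R^m$, and a unit vector $v$ with $\langle v,x\rangle=c^\top x$, such that
$$\eta A=QS,\qquad\|Q\|\le1,\qquad Sx=x+(\mu-1)\langle v,x\rangle v.$$

**Proof.** Choose $\eta>1$ with $\eta^{2m}M(P)<\mu$, and put $F=\eta A$. Split $\mathbb R^m=X_u\oplus X_s$ according to the eigenvalues of $F$ of modulus $\ge1$ and $<1$. On these two subspaces define, respectively,
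$$q_u(x)=\sum_{j\ge1}\big(c^\top(\eta F)^{-j}x\big)^2,\qquad q_s(x)=\sum_{j\ge0}\|F^jx\|_2^2.$$
The form $q_u$ is positive definite, because on $X_u$ the coordinates of $A^{-1}x$ are $c^\top A^{-j}x$ for $1\le j\le m$. Moreover,
$$\eta^2q_u(Fx)=q_u(x)+(c^\top x)^2,\qquad q_s(Fx)\le q_s(x)-(c^\top x)^2.$$
Taking determinants in the first identity gives
$$1+\max_{q_u(x)\le1}(c^\top x)^2=\det(\eta F|_{X_u})^2<\mu^2.$$

Let $q(x)=q_u(x_u)+tq_s(x_s)$. For large $t$ we have $\kappa^2:=\max_{q(x)\le1}(c^\top x)^2\le\mu^2-1$. The inequality
$$\eta^{-2}(c^\top x_u)^2\le(c^\top x)^2+(\eta^2-1)^{-1}(c^\top x_s)^2$$
also gives $q(Fx)\le q(x)+(c^\top x)^2$ for large $t$.

Define $|x|^2=\kappa^2q(x)$. Then $x\mapsto c^\top x$ has norm one, and $|Fx|^2\le|x|^2+\kappa^2(c^\top x)^2\le|Sx|^2$. Take $Q=FS^{-1}$. ∎

We use this inner product for the rest of the subsection, with unit ball $\mathbb B$. For a nonempty compact convex set $K$, let $D(K)$ be its diameter and $W(K)$ the length of $c^\top K$. Put $J(K)=\lfloor\log_2\max(1,W(K))\rfloor$.

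A set of small volume may still be long, so we measure uncertainty at all scales:
$$V_j(K)=\frac{\operatorname{vol}(K+2^j\mathbb B)}{\operatorname{vol}(2^j\mathbb B)},\qquad\Psi(K)=\sum_{j\ge0}\ln V_j(K).$$
The use of such parallel volumes as potentials comes from contextual search [11], where each query targets one scale. Here the set expands at every step, so one query must serve all scales together. The function $\Psi$ is monotone under inclusion and translation invariant.

**Lemma 2.** (i) $D(K)\le2\exp\Psi(K)$ and $\Psi(K)\le2mD(K)$.

(ii) If $K'\subset K$ is nonempty, compact and convex, $\|Q\|\le1$ and $r\ge0$, then
$$\Psi(QSK'+r\mathbb B)\le\Psi(K')+J(K)\ln\mu+4m\mu+2mr.$$

**Proof.** (i) The set $K+\mathbb B$ contains $\lfloor D/2\rfloor+1$ non-overlapping unit balls, and $1\le V_j(K)\le(1+2^{-j}D)^m$.

(ii) If $0\in K$, then $K+(2^j+r)\mathbb B\subset(1+2^{-j}r)(K+2^j\mathbb B)$. Hence, for every $K$,
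$$\ln V_j(K+r\mathbb B)\le\ln V_j(K)+2^{-j}mr. \tag{4}$$

Next, $V_j(QK)\le V_j(K)$. This is known [12], and we recall a proof. By singular value decomposition it suffices to treat $Q_t=\operatorname{diag}(t,1,\dots,1)$ in orthonormal coordinates. Each chord of $Q_tK+2^j\mathbb B$ parallel to the first axis has a length that is a maximum of affine functions of $t$. The volume is thus convex in $t$. It is also even, and so it is nondecreasing on $[0,1]$.

For $j<J(K)$, use $V_j(SK')\le\mu V_j(K')$, which follows from $\mathbb B\subset S\mathbb B$. For $j\ge J(K)$, note that $SK'$ lies in a translate of $K'+\mu W(K)\mathbb B$. By (4) and $W(K)<2^{J(K)+1}$, these terms increase by at most $4m\mu$ in total. Adding $r\mathbb B$ costs at most $2mr$. ∎

**Lemma 3.** For every nonempty compact convex $K$ there is $h(K)\in c^\top K$ with the following property. For each cell $I$ about $h(K)$, the set $K_I=\{x\in K:c^\top x\in I\}$ is empty or satisfies
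$$\Psi(K_I)\le\Psi(K)+J(K)\ln\alpha+3m/\alpha+1.$$

**Proof.** Write $J=J(K)$, $W=W(K)$ and $\Pi=c^\top K$. The case $J=0$ is trivial, so assume $2\le2^J\le W$.

*Step 1: two intervals under a log-concave measure.* Let $I_1,I_2$ be disjoint closed intervals of positive length with convex hull $H$. Let $\nu$ have a log-concave density that is positive inside $H$. We claim that
$$\sqrt{\nu(I_1)\nu(I_2)}\le\nu(H)\,\frac{|I_1|+|I_2|}{2|H|}. \tag{5}$$
Normalize $|H|=\nu(H)=1$. Let $x,g,y$ be the lengths, and $X,G,Y$ the masses, of $I_1$, the gap and $I_2$. The cross-ratio inequality of Lovász and Vempala [13] states that
$$\frac{G(X+G+Y)}{XY}\ge\frac g{xy}. \tag{6}$$

To verify it, replace the density by the exponential that agrees with it at both ends of the gap. This cannot increase $G$ or decrease $X$ and $Y$, so it cannot increase the left side. For a density proportional to $\exp(2\tau s)$, the left side equals
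$$\frac g{xy}\exp\big(f(\tau g)+f(\tau)-f(\tau x)-f(\tau y)\big),\qquad f(s)=\ln\frac{\sinh s}s.$$
The function $f$ is convex and nonnegative with $f(0)=0$. Hence $f(\tau x)+f(\tau y)\le f(\tau)$, which proves (6).

With $Z=\sqrt{XY}$, (6) gives $(1-2Z)/Z^2\ge4g/(1-g)^2$. The left side decreases on $(0,1)$, and equality holds at $Z=(1-g)/2$. This proves (5).

*Step 2: all scales together.* For $I=[s,t]\subset\Pi$ define
$$\Phi(I)=\prod_{j<J}\frac{V_j(K_I)}{V_j(K)},\qquad l(I)=\frac{s-\theta t}{1-\theta}\le s,\qquad r(I)=\frac{t-\theta s}{1-\theta}\ge t.$$
Suppose that $r(I_1)\le l(I_2)$. Then $I_1$ lies to the left of $I_2$, and their gap $g$ and hull $H$ satisfy $g\ge\theta|H|$.

Fix $R=2^j$, and let $\nu$ be the law of $c^\top x$ for $x$ uniform on $K+R\mathbb B$. Its density is log-concave by the Brunn–Minkowski inequality. The density is at most $m/W$, because the body contains two cones of total height at least $W$ over each section. Write $I^+=I+[-R,R]$. Then $V_j(K_I)/V_j(K)\le\nu(I^+)$.

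If $g>2R$, then (5) gives
$$\sqrt{\nu(I_1^+)\nu(I_2^+)}\le\nu(H^+)\frac{(1-\theta)|H|+4R}{2|H^+|}\le\alpha+\frac{2mR}W.$$
If $g\le2R$, the enlarged intervals overlap in length at most $2R$, and $\theta|H^+|\le4R$. Since $1/2=\alpha+\theta/2$,
$$\sqrt{\nu(I_1^+)\nu(I_2^+)}\le\frac{\nu(H^+)}2+\frac{mR}W\le\alpha+\frac{3mR}W.$$
Multiplying over $j<J$ and using $2^J\le W$, we obtain
$$\sqrt{\Phi(I_1)\Phi(I_2)}\le\alpha^J\exp(3m/\alpha). \tag{7}$$

*Step 3: choice of $h$.* Call $I\subset\Pi$ *heavy* if $\Phi(I)\ge\alpha^J\exp(3m/\alpha+1)$. If no interval is heavy, take any $h\in\Pi$.

Otherwise, the heavy intervals form a compact family, since $\Phi$ is upper semicontinuous in the endpoints. By (7), $\max l<\min r$ over this family. In particular heavy intervals have positive length, so $\max l<\max\Pi$ and $\min r>\min\Pi$. We can therefore choose $h\in\Pi$ with $\max l<h<\min r$.

An interval inside a cell about $h$ has $l\ge h$ or $r\le h$, so it is not heavy. This bounds the terms of $\Psi$ with $j<J$. The other terms do not increase. ∎

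We now state the prediction result in a form that also covers unknown generators. Let $w>0$. A nonempty family $\mathcal D$ of sequences vanishing for $k\le0$ is *$(P,\epsilon,w)$-coherent* if every difference $\delta$ of two members satisfies
$$|(P*\delta)(k)|\le w+\epsilon\max_{1\le j\le m}|\delta(k-j)|\quad\text{for all }k.$$

Fix a start time $k_0$ and a period $T$. An instant $k\ge k_0$ is a *steering* instant if $k\equiv k_0-1\pmod T$, and a *probing* instant otherwise. A predictor starts from $\mathcal D_{k_0}=\mathcal D$. At time $k$ it announces $\hat d(k)$ and then receives a nonempty set $\mathcal D_{k+1}\subset\mathcal D_k$. At probing instants, the values $d(k)$ with $d\in\mathcal D_{k+1}$ must lie in one cell about $\hat d(k)$.

**Theorem 1.** Suppose that $(1-\theta)M(P)<2$. There are $\epsilon>0$, $\eta>1$, $T\ge2$ and $C_*$, depending only on $(P,\theta)$, such that for every $(P,\epsilon,w)$-coherent family and every $k_0\ge0$, some predictor guarantees
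$$|d(k)-\hat d(k)|\le C_*\omega_k,\qquad\omega_k=w+\rho\,\eta^{k_0-k},$$
for all $k\ge k_0$ and $d\in\mathcal D_k$. The finite constant $\rho$ may also depend on $\mathcal D$ and $k_0$.

**Proof.** Choose $\mu\in(M(P),1/\alpha)$, apply Lemma 1, and put $\gamma=-\ln(\mu\alpha)>0$. Let $\rho$ be the diameter of $\{x_{k_0}(d):d\in\mathcal D\}$, which is finite by coherence. Define
$$K_k=\omega_k^{-1}\,\overline{\operatorname{conv}}\{x_k(d):d\in\mathcal D_k\},\qquad\hat d(k)=\omega_kh(K_k).$$
Write $D_k,W_k,J_k,\Psi_k$ for the quantities attached to $K_k$. It suffices to prove $D_k\le C_*$. The constants $C_1,\dots,C_7\ge1$ below depend only on $(P,\theta)$. In particular, they do not depend on $\epsilon$.

*One step.* Suppose that $\epsilon D_k\le1$. Define $K_k'\subset K_k$ as $K_k$, with $\mathcal D_{k+1}$ in place of $\mathcal D_k$. We have $w\le\omega_{k+1}\le\omega_k\le\eta\omega_{k+1}$. By (3) and coherence, $K_{k+1}$ lies in a translate of
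$$\frac{\omega_k}{\eta\omega_{k+1}}QSK_k'+C_1\mathbb B.$$
Consequently,
$$1+D_{k+1}\le C_2(1+D_k), \tag{8}$$
and Lemmas 2 and 3 give
$$\Psi_{k+1}\le\Psi_k+C_3+\begin{cases}-\gamma J_k&\text{at probing instants},\\ J_k\ln\mu&\text{at steering instants}.\end{cases} \tag{9}$$
The coordinates of $x_k(d)$ are the last $m$ values of $d$, and the sets $\mathcal D_k$ decrease. Hence
$$D_k\le C_4\max_{0\le j<m}W_{k-j}\qquad(k\ge k_0+m-1). \tag{10}$$

*One period.* Choose an integer $\ell$ with $\ell\gamma\ge\ln\mu+1$, and put $T=\ell m+1$. A period starts at some $k_1\equiv k_0\pmod T$. It consists of $\ell$ blocks of $m$ probing instants, followed by a steering instant $t$. Suppose that $\epsilon D_k\le1$ throughout the period, and let $L=\log_2(1+D_t)$.

By (8) and (10), every block contains an instant with $J_k\ge L-C_5$. Also $J_t\le L$. Summing (9) gives
$$\Psi_{t+1}\le\Psi_{k_1}-L+C_6.$$
If $L\ge C_6$, the potential has not increased. If $L<C_6$, then (8) and Lemma 2(i) give $\Psi_{t+1}\le C_7:=2mC_22^{C_6}$. In both cases,
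$$\Psi_{t+1}\le\max(\Psi_{k_1},C_7). \tag{11}$$

*Induction.* Put $C_*=C_2^T(1+2\exp C_7)$ and $\epsilon=1/C_*$. Since $D_{k_0}\le1$, we have $\Psi_{k_0}\le C_7$. If a period starts with $\Psi_{k_1}\le C_7$, then $D_{k_1}\le2\exp C_7$. Applying (8) step by step shows that $D_k\le C_*$, and hence $\epsilon D_k\le1$, throughout the period. By (11), the next period also starts with potential at most $C_7$. ∎

**Remark 3.** For $\theta=0$, the sign of $d(k)-\hat d(k)$ suffices to place the feasible values in one cell. Thus a binary sensor with an adjustable threshold gives bounded prediction error whenever $M(P)<2$. This extends the first-order condition of [8] to every order. □

### C. Tracking between CPL and TL against Growing AAs

A *hypothesis* is a tuple $\mathcal H=(a',b',P,w,\mathcal D)$ with $0<a'<b'$ and the following two properties, where $\theta'=a'/b'$:

- $(1-\theta')M(P)<2$;
- $\mathcal D$ is $(P,\epsilon,w)$-coherent, with $\epsilon=\epsilon(P,\theta')$ from Theorem 1.

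Under $\mathcal H$, a follower runs the corresponding predictor and applies
$$\Delta u(k)=-\hat d(k)+\frac{\iota(k)}{b'}\big(\tilde y(k)-y(k)\big), \tag{12}$$
where $\iota(k)=1$ at steering instants and $\iota(k)=0$ otherwise. It then updates
$$\mathcal D_{k+1}=\{d\in\mathcal D_k:\ \Delta y(k+1)=\phi\,(\Delta u(k)+d(k))\text{ for some }\phi\in[a',b']\}.$$

Each follower works through a fixed countable list of hypotheses, as in switching adaptive control [14]. If $\mathcal D_{k+1}$ is empty, it starts the next hypothesis with $k_0=k+1$.

**Theorem 2.** Let Assumptions 1–4 hold, and let $\theta=a/b$.

(a) For each $p$ there is a protocol, depending only on $p$ and the tree, that solves Problem LFCGA whenever $M(p)<2/(1-\theta)$.

(b) There is a protocol, depending only on the tree, that solves Problem LFCGA whenever $M(p)^2<2/(1-\theta)$.

**Proof.** Suppose first that a hypothesis is started and never rejected. At each step, some $d\in\mathcal D_k$ and $\phi\in[a',b']$ reproduce the observed increment, whether or not the hypothesis is true. By (2), (12) and Theorem 1, for large $k$,
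$$|e(k+1)|\le(1-\iota(k)\theta')|e(k)|+\iota(k)B_t+\Omega+b'C_*\omega_k.$$
Any $T$ consecutive instants contain one steering instant, and $\omega_k\to w$. Therefore
$$\limsup_{k\to\infty}|e(k)|\le B_{\mathcal H}:=\frac{B_t+T(\Omega+b'C_*w)}{\theta'}. \tag{13}$$

Call $\mathcal H$ *valid* if $[a,b]\subset[a',b']$ and $\mathcal A(p,\bar d)\subset\mathcal D$. A valid hypothesis is never rejected. If the list contains one, switching stops at or before the first valid entry. The largest $B_{\mathcal H}$ up to that entry is then a uniform ultimate bound. It remains to construct the lists.

(a) Take $P=p$, $\mathcal D=\mathcal A(p,\bar d')$ and $w=2\bar d'$. Let $\bar d'$ range over the positive integers, and $(a',b')$ over the rational pairs with $(1-\theta')M(p)<2$. Since the assumed inequality is strict, some entry is valid.

(b) Fix rational $0<a'<b'$ and positive integers $\bar d'$ and $n$. For each monic $q_0$ of degree $n$ with $(1-\theta')M(q_0)^2<2$, put $P=q_0^2$. Among the monic polynomials of degree $n$, choose a bounded open neighborhood $U$ of $q_0$ such that
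$$\|qq'-P\|_1\le\epsilon(P,\theta')\qquad\text{for all }q,q'\in U.$$
Let $\mathcal D=\bigcup_{q\in U}\mathcal A(q,\bar d')$. For $d\in\mathcal A(q,\bar d')$ and $d'\in\mathcal A(q',\bar d')$, the sequence
$$(qq')*(d-d')=q'*(q*d)-q*(q'*d')$$
is bounded by $w=2\bar d'\sup_U\|q\|_1$. The leading terms of $P$ and $qq'$ agree, so $\mathcal D$ is $(P,\epsilon,w)$-coherent.

Countably many of the sets $U$ cover all the admissible $q_0$. List the resulting hypotheses over all $a',b',\bar d',n$. If $(1-\theta)M(p)^2<2$, some entry is valid. ∎

### D. Attacks That No Protocol Can Compensate

For $\theta\in(0,1)$ define
$$\Gamma_m(\theta)=\frac2{\max_{0\le s\le1}\,[(1-\theta+\theta s)^m-s^m]}.$$
Then
$$\Gamma_1=\frac2{1-\theta},\qquad\Gamma_2=\frac{2(1+\theta)}{1-\theta},\qquad\Gamma_m\le\frac2{1-\theta}\,\theta^{-\theta/(1-\theta)}. \tag{14}$$
The last bound follows from $1-\theta+\theta s\ge s^\theta$ with $s^m=\theta^{1/(1-\theta)}$. Its extra factor is below $\exp(1)$ and tends to $1$ as $\theta\to0$.

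**Lemma 4.** Let $K\subset\mathbb R^m$ be compact and convex with positive volume, $f$ a nonzero linear functional, and $h\in\mathbb R$. Some cell $I$ about $h$ satisfies
$$\operatorname{vol}\{x\in K:f(x)\in I\}\ge\operatorname{vol}(K)/\Gamma_m(\theta).$$

**Proof.** Let $G(t)=\operatorname{vol}\{x\in K:f(x)\ge h+t\}$. By symmetry, assume $G(0)\ge\operatorname{vol}(K)/2$. On $[0,\max_Kf-h]$, the function $G^{1/m}$ is concave by the Brunn–Minkowski inequality and falls continuously to zero. Given $s\in[0,1]$, choose $t$ there with $G(t)=s^mG(0)$. Then
$$G(\theta t)-G(t)\ge[(1-\theta+\theta s)^m-s^m]\,G(0).$$
Maximize over $s$. ∎

**Theorem 3.** Fix $0<a<b$, $\bar d>0$ and any protocol, even a centralized one. Let the leader be constant and DoS be absent. In each of the following cases, some PPD sequence in $[a,b]$ and some attack of the stated class make $e_1$ unbounded.

(a) The class is $\mathcal A(p,\bar d)$, where $p$ has exactly $m\ge1$ roots of modulus greater than one, counted with multiplicity, and $M(p)\ge\Gamma_m(\theta)$.

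(b) The class is $\bigcup_{\lambda_0\le\lambda\le\lambda_1}\mathcal A(z-\lambda,\bar d)$, where $\lambda_1>\lambda_0>\sqrt{\Gamma_2(\theta)}$.

**Proof.** Leave the other followers unattacked, with constant PPD. Then $u_1(k)$ is determined by $y_1(0),\dots,y_1(k)$. Take $\phi_1(0)=b$.

For $k\ge1$ we choose $\Delta y_1(k+1)$ step by step. This amounts to choosing a cell $I_k$ about $h_k=-\Delta u_1(k)$. We keep the set of attacks with $d(j)\in I_j$ for $1\le j\le k$ nonempty. By compactness, one attack then meets all the cells, and by the definition of a cell it produces the chosen outputs with an admissible PPD. It suffices to make $|I_k|=(1/a-1/b)|\Delta y_1(k+1)|$ unbounded.

(a) Factor $p=Pq$, where the monic polynomial $P$ carries the $m$ roots of modulus greater than one. For $w=\bar d/\|q\|_1$ we have $\mathcal A(P,w)\subset\mathcal A(p,\bar d)$, and we use only this smaller class. Let $E_k$ be the compact convex set of vectors $x_k(d)$ consistent with $I_1,\dots,I_k$. Applying Lemma 4 in dimensions $1,\dots,m$, choose the first $m$ cells so that $\operatorname{vol}E_m>0$.

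For $k\ge m$, the set $E_{k+1}$ is the part of $AE_k+[-w,w]c$ whose first coordinate lies in $I_{k+1}$. Chords of $E_k$ parallel to the last axis have length at most $|I_{k-m+1}|$. The matrix $A$ turns them into chords parallel to $c$ and stretches them by $M(p)$. The forcing then adds $2w$ to each length. By Fubini's theorem and Lemma 4, we can choose $I_{k+1}$ so that
$$\operatorname{vol}E_{k+1}\ge\Big(1+\frac{2w}{\Gamma_m|I_{k-m+1}|}\Big)\operatorname{vol}E_k. \tag{15}$$
On the other hand, $\operatorname{vol}E_k\le|I_k|\cdots|I_{k-m+1}|$. If the lengths were bounded, the volume would be bounded and would also grow geometrically, which is impossible.

(b) Use only the attacks $d(k)=\exp(\xi_1+(k-1)\xi_2)$ for $k\ge1$, with
$$\xi\in[\ln\bar d-1,\ln\bar d]\times[\ln\lambda_0,\ln\lambda_1].$$
The feasible values of $\xi$ always form a convex polygon, and $d(k)\ge c_0\lambda_0^k$ for some $c_0>0$. Choose $\delta>0$ so that $\theta'=\theta\exp\delta<1$ and $\Gamma_2(\theta')<\lambda_0^2$. At time $k$ there are two cases.

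*Case 1: $h_k\le0$, or $|\ln(d(k)/h_k)|>\delta$ at some interior point of the polygon.* Then some interior point has $|d(k)-h_k|\ge(1-\exp(-\delta))c_0\lambda_0^k$. Choose a cell that contains this value of $d(k)$ in its interior. The area stays positive, and $|I_k|$ is at least a fixed multiple of $\lambda_0^k$.

*Case 2: $h_k>0$ and $|\ln(d(k)/h_k)|\le\delta$ on the whole polygon.* Apply Lemma 4 with $\theta'$ to the functional $\ln d(k)$ and the point $\ln h_k$. It gives an interval $\ln h_k\pm[\theta't,t]$ that retains a fraction at least $1/\Gamma_2(\theta')$ of the area. We may assume $0<t\le\delta$. Since
$$\frac{\exp(\theta't)-1}{\exp t-1}\ge\theta'\exp(-\delta)=\theta,\qquad\frac{1-\exp(-\theta't)}{1-\exp(-t)}\ge\theta',$$
the exponential image of this interval lies in a cell about $h_k$ with parameter $\theta$. Choose that cell.

Suppose that $|I_k|$ is bounded. Then Case 1 occurs finitely often, so the area is at least a positive multiple of $\Gamma_2(\theta')^{-k}$. However, $\ln d(k)$ and $\ln d(k-1)$ each vary by $O(\lambda_0^{-k})$ on the polygon left after step $k$. These two coordinates preserve area, so the area is $O(\lambda_0^{-2k})$. This contradicts $\Gamma_2(\theta')<\lambda_0^2$. ∎

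**Remark 4.** Part (a) also holds for a smooth time-invariant plant. Replacing $2w$ by $w$ in (15) leaves room to make each chosen output differ from all earlier ones. The vectors $\zeta_k=(y_1(k),\dots,y_1(k-m))$ tend to infinity, because either $\operatorname{vol}E_k\to\infty$ or (15) forces $|I_k|\to\infty$. Some smooth $\varphi:\mathbb R^{m+1}\to[a,b]$ therefore realizes the trajectory as $\Delta y_1(k+1)=\varphi(\zeta_k)\Delta\bar u_1(k)$. We do not claim Theorem 3 for the narrower class of plants $y(k+1)=f(y(k),\bar u(k))$. □

**Corollary 1.** Let Assumptions 1–4 hold.

(a) For a given $p$, one protocol solves Problem LFCGA for all $\bar d,a,b$ if and only if $M(p)\le2$.

(b) For $\Lambda\ge1$, one protocol solves Problem LFCGA for all $\bar d,a,b$ and all $p$ with $M(p)\le\Lambda$ if and only if $\Lambda\le\sqrt2$.

(c) If $p$ has at most one root of modulus greater than one, counted with multiplicity, then Problem LFCGA is solvable for given $\bar d,a,b$ if and only if $M(p)<2b/(b-a)$.

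**Proof.** Sufficiency follows from Theorem 2, since $2/(1-\theta)>2$. Necessity in (a) and (b) follows from Theorem 3 and (14) with $\theta$ small. In (b), take $\sqrt2<\lambda_0<\lambda_1=\Lambda$. Necessity in (c) is Theorem 3(a) with $m=1$. ∎

## V. Illustrative Examples

### A. Known and Unknown Generators

Generators with no roots outside the unit circle have $M=1$. The protocol of Theorem 2(b) therefore handles polynomial attacks of unknown degree, as well as sinusoids of unknown frequency with polynomial amplitude, for every PPD interval.

Now let $\theta=0.05$, so that the sector bound is about $1.11$ and $\Gamma_2<2.22$. For $\lambda\in[1.5,1.6]$, the class $\mathcal A(z-\lambda,\bar d)$ can be compensated if $\lambda$ is known. Since $1.5^2>\Gamma_2$, no single protocol compensates all these classes.

### B. The Range between the Two Bounds

For fixed $\theta$, solvability above $\Gamma_1$ need not depend on $M(p)$ alone. Let $a,b,\bar d$ be known, and take
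$$p=z^2-\sigma z+\sigma\lambda,\qquad0<\lambda<2,\qquad0<\sigma<\frac{2\theta}{1-\theta}.$$
Keep intervals containing $d(k-1)$ and $d(k-2)$, with midpoints $c_1,c_2$ and half-lengths $r_1,r_2$. Predict $\hat d(k)=\sigma(c_1-\lambda c_2)$. The error is at most $\sigma(r_1+\lambda r_2)+\bar d$.

Suppose that a probe returns the cell $\hat d(k)+[\theta t,t]$. The other sign is symmetric. The new interval for $d(k)$ has half-length $r_1'=(1-\theta)t/2$, and the recursion gives
$$(\theta t-\bar d)/\sigma-\lambda r_2\le d(k-1)-c_1\le r_1.$$
Let $r_2'$ be the half-length of this interval. With $\kappa=2\theta/((1-\theta)\sigma)>1$,
$$\kappa r_1'+2r_2'=r_1+\lambda r_2+\bar d/\sigma\le\max(1/\kappa,\lambda/2)\,(\kappa r_1+2r_2)+\bar d/\sigma.$$
Thus each probe contracts $\kappa r_1+2r_2$ up to an additive constant. A steering step increases $1+\kappa r_1+2r_2$ by at most a constant factor. For large $T$ the prediction error is bounded, and (12) solves Problem LFCGA by the argument leading to (13).

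Since $M(p)\ge\sigma\lambda$, the constant $\Gamma_2$ in Theorem 3(a) cannot be lowered below $4\theta/(1-\theta)=\Gamma_2-2$. For $\theta=0.9$, the generator $(z-2)(z-15)$ can be compensated although its Mahler measure is $30$, whereas $z-20$ cannot.

## VI. Conclusion

In the CFDL data model, attack increments need not be bounded for leader-following consensus to be achievable. A known generator of any order can be compensated when its Mahler measure is below $2b/(b-a)$, and no larger constant works for all generators. Over all PPD intervals, the exact thresholds are $2$ for a known generator and $\sqrt2$ for an unknown one.

The protocols establish feasibility only: they store feasible sets exactly, and their ultimate bounds are large. Efficient implementations remain open. So does a full characterization for a fixed PPD interval when the generator is unknown or has several unstable roots.
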